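\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Local Approximation of Combinatorial Graph Laplacian Estimation\\ on Cyclic Topologies at a Nearly Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a tree, the maximum likelihood graph Laplacian assigns to each edge a weight that depends only on the data at its two endpoints. On a graph with cycles, an optimal weight can depend on data arbitrarily far away. In this paper, we determine up to logarithmic factors how much is lost when each weight is computed from the data within $r$ hops. We show that a single such rule has objective error $O(\log^6(r\Delta)/r)$ per node on every connected topology of average degree at most $\Delta$, for all data with positive edge costs. The bound does not depend on the graph size, the number of samples or any condition number. This rule comes from a minimax argument and is not explicit. We also give an explicit rational formula with error $r^{-1/2}$, up to logarithmic factors. Conversely, every rule has worst-case error $\Omega(1/r)$, even on a single image, and a small error requires a radius that grows with $\Delta$. For the 4-connected pixel grid, an explicit patch construction attains $O(1/r)$, which is the exact order there.
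\end{abstract}

\section{Introduction}

Graph filters and graph transforms need a weighted graph, and the weights often have to be learned from the signals being processed. A standard formulation is combinatorial graph Laplacian (CGL) estimation \cite{EPO}. We are given a connected topology $(\Vc,\Ec)$ with $n$ nodes and $m$ edges, samples $x_1,\dots,x_N\in\mathbb R^n$, and a regularization parameter $\alpha\ge0$. The problem is
\begin{equation}\label{eq:cgl}
 \underset{w\ge0}{\text{minimize}}\quad -\log|L_w|_\dagger+\sum_{e\in\Ec}d_ew_e,
 \qquad d_{uv}=\frac1N\sum_{i=1}^N\bigl(x_i(u)-x_i(v)\bigr)^2+2\alpha,
\end{equation}
where $L_w$ is the Laplacian with weights $w$ and $|\cdot|_\dagger$ is the pseudo-determinant. We assume throughout that the \emph{costs} $d_e$ are positive. This is exactly the condition for a solution to exist \cite{Pavez}, and it always holds if $\alpha>0$.

Lu and Ortega \cite{LO} proved that the solution on a tree is $w_e=1/d_e$. They then used this formula on graphs with cycles, in particular as a replacement for bilateral filter weights computed from one image. Its appeal is that each weight is read from nearby data, so no problem of the size of the whole graph has to be solved. However, their error bound for cyclic graphs involves the unknown optimum, and the error of the formula can be a constant per node.

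This raises two questions. 1)~Can a formula that looks $r$ hops away make the error per node small, for all sparse topologies and all data at once? 2)~If so, how fast can the error decrease with $r$? The difficulty is that the determinant couples all edges and the costs can differ by arbitrarily large factors. Moreover, a sparse graph such as an expander cannot be cut into small pieces by removing few edges.

Let $\err(r,\Delta)$ be the smallest worst-case objective error per node of a rule of radius $r$, over topologies of average degree at most $\Delta$. Our main result (Theorems \ref{thm:main} and \ref{thm:grid}) is that for $r\ge2$ and $\Delta\ge4$,
\begin{equation}\label{eq:headline}
 \frac cr\ \le\ \err(r,\Delta)\ \le\ \frac{C\log^6(r\Delta)}{r},
\end{equation}
with universal constants $c,C>0$. The upper bound also controls the Kullback--Leibler divergence per node between the optimal and the constructed Gaussian fields. It is an existence result, and we add three results to it. First, an explicit rational function of nearby costs achieves the slower rate $r^{-1/2}$, up to logarithms (Theorem \ref{thm:explicit}). Second, on the 4-connected pixel grid an explicit rule that uses pixel coordinates achieves the optimal order $1/r$ (Theorem \ref{thm:grid}). Third, an error below a certain constant requires radius $\Omega(\log\Delta/\log\log\Delta)$, so $\Delta$ cannot be removed from \eqref{eq:headline} (Theorem \ref{thm:degree}).

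The closest earlier work on local estimation is by Meng et al.\ \cite{Meng}, who fit Gaussian models on small neighborhoods; their method is applied to Laplacians in \cite{WV}. Their guarantees concern many samples drawn from the model, while ours allow one arbitrary sample. Fattahi and Sojoudi \cite{FS} give an approximate closed form for the graphical Lasso whose accuracy depends on the absence of short cycles. The solvers for \eqref{eq:cgl} in \cite{EPO,PO,MTR} and the recent non-iterative estimator in \cite{KAT} work on the whole graph. General results on locality in network optimization \cite{RT,SAZ} give decay rates that depend on conditioning. The log-determinant of a \emph{given} unweighted graph can be approximated locally \cite{Lyons,LOG}, but here the weights have to be chosen and the costs are unrestricted. We know of no earlier rule for \eqref{eq:cgl} whose error per node tends to zero with the radius uniformly over graphs of bounded degree and their data.

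Section 2 fixes notation. Section 3 derives the explicit formula and states the main upper bound, which is proved in the Appendix. Section 4 gives the lower bounds, with a case study of images, and Section 5 concludes.

\section{Preliminaries}

An \emph{instance} is a connected simple graph with $n\ge2$ nodes and arbitrary positive costs. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We use the normalized weights $p_e=d_ew_e$, so that the tree formula is $p=\one$. Let $\xi_e$ be the oriented incidence vector of $e$, and put
\[
 g_e=\xi_e/\sqrt{d_e},\qquad L(p)=\sum_ep_eg_eg_e^T,\qquad \Jc(p)=-\log|L(p)|_\dagger+\sum_ep_e,
\]
with $\Jc(p)=\infty$ if the edges with $p_e>0$ do not connect $\Vc$. Let $p^*$ minimize $\Jc$, and write $\gap(p)=\Jc(p)-\Jc(p^*)$.

The distance from a node to an edge is its hop distance to the nearer endpoint. The \emph{$r$-ball} of $e$ is the subgraph induced by the nodes within distance $r$ of $e$, with its costs and with $e$ marked. A \emph{rule of radius $r$} computes $p_e$ as a fixed function of the isomorphism class of this ball. We define
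\[
 \err(r,\Delta)=\inf_{\text{rules of radius }r}\ \ \sup_{\text{instances with }2m/n\le\Delta}\ \frac{\gap(p)}{n}.
\]

For $S\subseteq\Vc$, let $H_S$ be the space of vectors that are orthogonal to $\one$ and constant on $S$. Its dimension is $n-1-(|S|-1)_+$. Restrict the quadratic form $L(p)$ to $H_S$. Let $f_S(p)$ be the log-determinant of this restriction, and let $\Sigma_S(p)$ be its inverse, extended by zero on $H_S^\perp$. Put
\[
 R_e^S(p)=g_e^T\Sigma_S(p)g_e,\qquad R_e=R_e^\emptyset .
\]
Then $d_eR_e^S$ is the effective resistance across $e$ after the nodes of $S$ are shorted together. We use the following standard facts for positive $p$; see \cite{LP} for the electrical background.
\begin{itemize}
\item[(P1)] $f_S$ is concave with partial derivatives $R_e^S$. Also, $p_eR_e^S\le1$ and $\sum_ep_eR_e^S=\dim H_S$.
\item[(P2)] $\Sigma_S(p)$ decreases in the semidefinite order when $p$ or $S$ increases. If an endpoint of $e$ is outside $S$, then $1/R_e^S(p)=\min\{\phi^TL(p)\phi:\phi\in H_S,\ g_e^T\phi=1\}$. This is concave in $p$, so $\log R_e^S$ is convex.
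\item[(P3)] For $S\subseteq S'$, the difference $f_S-f_{S'}$ is the log-determinant of a Schur complement of size $\mu=\dim H_S-\dim H_{S'}$. Hence it is nondecreasing in $p$, and it grows by $\mu\log\kappa$ when $p$ is multiplied by $\kappa$.
\end{itemize}

The optimality conditions \cite{PO} are $R_e(p^*)\le1$, with equality when $p_e^*>0$. They imply $p^*\le\one$ and $\sum_ep_e^*=n-1$. Let $\chi(\lambda)=\lambda-\log\lambda-1$, and let $\lambda_i$ be the eigenvalues of $L(p)$ relative to $L(p^*)$ on $\one^\perp$. Since $\sum_i\lambda_i=\sum_ep_eR_e(p^*)$, we have
\begin{equation}\label{eq:gap}
 \gap(p)=\sum_ep_e\bigl(1-R_e(p^*)\bigr)+\sum_{i=1}^{n-1}\chi(\lambda_i).
\end{equation}
All terms are nonnegative. The second sum is Stein's loss, that is, twice the Kullback--Leibler divergence of $\mathcal N(0,L(p^*)^\dagger)$ relative to $\mathcal N(0,L(p)^\dagger)$. A small gap per node therefore forces most $\lambda_i$ to be close to one.

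\section{Local Graph Weight Estimation}

A rule with vanishing error cannot be exact on trees. To see this, take a 3-regular graph with unit costs and girth greater than $2r+2$. Its $r$-balls are trees, so a rule that is exact on trees returns $p=\one$. Comparison with $\frac{n-1}{m}\one$ gives $\gap(\one)\ge(n-1)\chi(3/2)$, for every $r$. We therefore short the distant nodes together, which treats paths leaving a ball as if they met outside it.

\subsection{Representation of the Objective with Shorted Nodes}

Fix $\Delta\ge2$ and $0<\eps\le1/2$, and consider instances with $2m/n\le\Delta$. Throughout this section and the Appendix,
\[
 \delta=\eps/\Delta,\qquad \ell=\log(1/\delta)>1,\qquad \Bc=[\delta,1]^{\Ec},\qquad p'_e=\max(p_e^*,\delta).
\]
Thus $p'\in\Bc$ and $\delta m\le\eps n/2$. Let $S$ contain each node independently with probability $t$, and define the concave function
\[
 F_t(p)=\E f_S(p)-\sum_ep_e .
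\]
The next two lemmas show that $F_t$ can replace $-\Jc$, and that its gradient is nearly local whatever the costs are.

\begin{lemma}\label{lem:short}
For $p\in\Bc$, we have $\gap(p)\le F_t(p')-F_t(p)+t\ell n+\delta m$.
\end{lemma}
\begin{proof}
Since $p^*\le p'\le p^*+\delta\one$, we have $\Jc(p')\le\Jc(p^*)+\delta m$. By (P3), the function $f_\emptyset-f_S$ varies by at most $|S|\ell$ on $\Bc$. Hence $\Jc(p)-\Jc(p')\le F_t(p')-F_t(p)+\ell\,\E|S|$.
\end{proof}

For an integer $\rho\ge1$, let $\partial=\partial(e,\rho)$ be the set of nodes at distance at least $\rho$ from $e$.

\begin{lemma}\label{lem:local}
For $p\in\Bc$,
\[
 0\le\E R_e^S(p)-\E R_e^{S\cup\partial}(p)\le 2(1-t)^\rho/\delta .
\]
Both $R_e^\partial(p)$ and $\E R_e^{S\cup\partial}(p)$ are determined by the $\rho$-ball of $e$ and the values of $p$ on it.
\end{lemma}
\begin{proof}
Shorting $\partial$ turns every edge outside the ball into a loop, which gives the last statement. The lower bound is (P2). For the upper bound we may assume $\partial\ne\emptyset$.

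By Kirchhoff's theorem, $p_eR_e^S$ is the probability that $e$ belongs to the random spanning tree, with edge weights $w$, of the graph with $S$ shorted. For $S\neq\emptyset$, generate this tree by Wilson's algorithm \cite{Wilson,LP} rooted at $S$, starting the first two walks at the endpoints of $e$. These two walks decide whether $e$ is in the tree. Use the same two walks on the original graph for the root $S\cup\partial$. If both walks hit $S$ before $\partial$, the two decisions agree.

Before reaching $\partial$, each walk visits at least $\rho$ distinct nodes, and the walks are independent of $S$. So, averaging also over $S$, the probability that one of them does not hit $S$ before $\partial$ is at most $2(1-t)^\rho$. This event includes the case $S=\emptyset$. Dividing by $p_e\ge\delta$ completes the proof.
\end{proof}

\subsection{An Explicit Local Formula}

Set $\rho=\lceil2\ell^2/\eps\rceil$ and $T=\lceil\ell/\eps\rceil$. Starting from the tree formula, define
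\begin{equation}\label{eq:formula}
 p^0=\one,\qquad p_e^{k+1}=\delta+(1-\delta)\,p_e^k\,R_e^{\partial(e,\rho)}(p^k),\qquad \bar p=\frac1T\sum_{k=1}^Tp^k .
\end{equation}
This is a localized form of the multiplicative algorithm for D-optimal design \cite{STT}. We analyze its average by the log-convexity argument of Cohen, Cousins, Lee and Yang \cite{CCLY}.

By (P1) and (P2), all iterates lie in $\Bc$, and $\sum_ep_e^k\le n-1+\delta m$ for $k\ge1$. Convexity of $\log R_e^\partial$ gives
\[
 R_e^\partial(\bar p)\le\Bigl(\prod_{k=1}^TR_e^\partial(p^k)\Bigr)^{1/T}
 \le\frac1{1-\delta}\Bigl(\frac{p_e^{T+1}}{p_e^1}\Bigr)^{1/T}\le\frac{\exp(\eps)}{1-\delta}.
\]
Take $t=\eps/\ell$, so that $(1-t)^\rho\le\delta^2$. Since $R_e^{S\cup\partial}\le R_e^\partial$, Lemma \ref{lem:local} yields
\[
 \E R_e^S(\bar p)\le\frac{\exp(\eps)}{1-\delta}+2\delta\le1+4\eps .
\]
Now use concavity, (P1), and $\sum_ep'_e\le5n/4$:
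\[
 F_t(p')-F_t(\bar p)\le\sum_ep'_e\bigl(\E R_e^S(\bar p)-1\bigr)+\sum_e\bar p_e-\E\dim H_S\le5\eps n+\delta m+tn .
\]
Each step of \eqref{eq:formula} is rational and increases the radius by at most $\rho$. Together with Lemma \ref{lem:short}, this proves the following.

\begin{theorem}\label{thm:explicit}
For $\Delta\ge2$ and $0<\eps\le1/2$, formula \eqref{eq:formula} is a rule of radius $T\rho=O(\eps^{-2}\log^3(\Delta/\eps))$. Each $\bar p_e$ is a rational function of the costs in its ball, and $\gap(\bar p)\le8\eps n$ on every instance of average degree at most $\Delta$.
\end{theorem}

\subsection{Error Bound with the Optimal Exponent}

Formula \eqref{eq:formula} takes about $1/\eps$ steps, each of which looks about $1/\eps$ hops away. Our main theorem shows that one of these two factors is unnecessary.

\begin{theorem}\label{thm:main}
For every integer $r\ge2$ and every $\Delta\ge2$, there exists a rule of radius $r$ such that, on every instance of average degree at most $\Delta$,
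\[
 \Jc(p)-\Jc(p^*)\le C\,n\,\frac{\log^6(r\Delta)}{r}.
\]
\end{theorem}

The proof is in the Appendix; we outline it here. By the minimax theorem it suffices to do well on average over a known finite family of instances. For such a family we predict the optimal weight of an edge for $F_t$ by its conditional mean given the $k$-ball, and take a moving average of these predictions over $k$. The predictions form a martingale, so on most edges their total quadratic variation is only logarithmic. The gradient splits into levels, where level $j$ has range about $2^j$ and expected rank at most $n2^{-j}$. A level then costs roughly its range times its rank, divided by $r$. This is about $n/r$ for every level.

\section{Lower Bounds}

\subsection{Case Study: Images}

In this subsection the topology is a square 4-connected pixel grid. We allow rules to use, in addition to the $r$-ball, the image size and the coordinates and values of the pixels in that ball. The upper bound uses the shifting idea of \cite{HM}.

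\begin{theorem}\label{thm:grid}
Let $r\ge1$.
\begin{itemize}
\item[(a)] There is an explicit rule of radius $r$ with $\gap(p)\le4n/(r+1)$ on every such grid, for all positive costs.
\item[(b)] Let $\alpha>0$, and let the grid have side at least $2r+13$. For every rule of radius $r$ there is a single real-valued image ($N=1$) on which $\gap(p)\ge cn/r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $b=\lfloor r/2\rfloor+1$. Tile the image by $b\times b$ patches, truncated at the border. Solve \eqref{eq:cgl} separately in each patch, and put $p_e=1$ on the edges between patches. Then $R_e(p)\le1$ for all $e$. Inside a patch this follows from the optimality conditions, since adding edges does not increase resistances; between patches it follows from (P1). By convexity,
\[
 \gap(p)\le\sum_e\bigl(1-R_e(p)\bigr)(p_e-p_e^*)\le\sum_ep_e-(n-1).
\]
The values of $p$ inside a patch sum to its number of pixels minus one. So the gap is at most the number of edges between patches.

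Now average $p$ over the $b^2$ shifts of the tiling. Each edge lies between patches for a fraction $1/b$ of the shifts, so the average has gap at most $m/b\le4n/(r+1)$. Each weight depends only on pixels within distance $2(b-1)\le r$.

(b) By rescaling the image we may take $2\alpha=1$. Put $s=2r+11$. Place $K\ge cn/r$ disjoint cells of size $5\times(s+2)$ in aligned rows and columns. In each cell, call the boundary of the central $3\times s$ rectangle a \emph{ring}. It is an induced cycle with $2s+2$ edges. Mark its upper left vertical edge.

In the first image, the top row of each ring has values $s-1,s-2,\dots,0$ from left to right, and the rest of the ring has value $0$. Thus a marked edge has cost $d=1+(s-1)^2$. All pixels outside the rings have value $\beta=4\sqrt{nd}$. The second image is the same, except that the middle pixel of the bottom row of each ring also has value $\beta$. The changed pixels are more than $r$ hops from every marked edge, so the rule gives each marked edge the same value in both images.

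Suppose that $p_e\ge1/2$ on at least $K/2$ marked edges, and consider the first image. The unmarked edges of a ring have total cost at most $2(2s+1)\le d/2$. At $p^*$ the effective resistance across each edge is at most its cost. The triangle inequality for resistances therefore gives $R_e(p^*)\le1/2$ for every marked $e$. By \eqref{eq:gap}, $\gap(p)\ge K/8$.

Otherwise $p_e<1/2$ on at least $K/2$ marked edges, and we consider the second image. We may assume $\gap(p)\le n$. Then \eqref{eq:gap} and $\chi(\lambda)\ge\lambda/2-1$ give $\sum_ep_e\le4n$. For one of these marked edges $e$, let $\phi$ be the indicator of the arc that starts at the lower endpoint of $e$, follows the bottom row, and stops just before the changed pixel. Every edge leaving this arc, other than $e$, has cost $1+\beta^2$. Hence
\[
 \phi^TL(p)\phi\le\frac1{2d}+\frac{4n}{\beta^2}=\frac3{4d},\qquad
 \phi^TL(p^*)\phi\ge\frac{(g_e^T\phi)^2}{R_e(p^*)}\ge\frac1d .
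\]
The arcs are disjoint and nonadjacent, so their indicators are orthogonal for both forms. They are also linearly independent modulo $\one$. By the Courant--Fischer theorem, at least $K/2$ of the $\lambda_i$ are at most $3/4$. Now \eqref{eq:gap} gives $\gap(p)\ge K\chi(3/4)/2$.
\end{proof}

Part (b) proves the lower bound in \eqref{eq:headline}.

\subsection{Dependence on the Degree}

A fractional matching assigns nonnegative values to the edges, with sum at most one at each node. We use the following form of a theorem of Kuhn, Moscibroda and Wattenhofer \cite[Theorem 20 and the graphs $H_k$ in its proof]{KMW}. For each $k\ge2$ there is a graph with a perfect matching and maximum degree at most $\exp(Ck\log k)$ on which every $k$-round distributed algorithm for fractional matching obtains a total value below one quarter of the number of nodes.

\begin{theorem}\label{thm:degree}
There are universal constants $c,C>0$ such that $\err(r,\Delta)\ge c$ whenever $r\ge2$ and $\Delta\ge\exp(Cr\log r)$.
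\end{theorem}

\begin{proof}
Take the graph above with $k=r+3$, and consider any one of its components, with $\nu$ nodes. Replace each node by $b$ copies and each edge by $K_{b,b}$, where $b$ is a large constant. With unit costs this is an instance with $n=b\nu$ nodes and maximum degree at most $\exp(Cr\log r)$. By the matrix-tree theorem, minimizing $\Jc$ means maximizing $\log\tau(p)-\sum_ep_e$, where $\tau$ is the weighted number of spanning trees.

Put weight $2/b$ on the blocks $K_{b,b}$ of the perfect matching, and join these blocks by $\nu/2-1$ edges of weight one. Since $K_{b,b}$ has $b^{2b-2}$ spanning trees, the maximum is at least
\[
 n\Bigl(\log2-1-\frac{1+\log2b}{2b}\Bigr).
\]
For an arbitrary $p$, let $\sigma_v=\sum_{e\ni v}p_e$. For any node $o$, orienting trees towards $o$ shows that $\tau(p)\le\prod_{v\ne o}\sigma_v$. Therefore
\[
 \log\tau(p)-\sum_ep_e\le\sum_{v\ne o}\bigl(\log2-1-\chi(\sigma_v/2)\bigr).
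\]
Applying this with two different nodes $o$ gives
\[
 \sum_v\chi(\sigma_v/2)\le2\gap(p)+1+n(1+\log2b)/b .
\]
We have $|\lambda-1|\le1/16+C\chi(\lambda)$. So if $b$ is large enough and $\gap(p)\le cn$ with $c$ small enough, then $\sum_v|\sigma_v-2|\le n/4$. In that case $p_{uv}/\max(2,\sigma_u,\sigma_v)$ is a fractional matching of value at least
\[
 \tfrac14\sum_v\sigma_v-\tfrac12\sum_v(\sigma_v-2)_+\ge n/4 .
\]
Summing it over each block and dividing by $b$ gives a fractional matching of the component with value at least $\nu/4$. If $p$ comes from a rule of radius $r$, this construction takes at most $r+3$ rounds, and its output is a fractional matching on any graph. A rule with $\gap(p)\le cn$ on all components would therefore contradict the quoted theorem.
\end{proof}

\section{Conclusion}

The locality of the tree solution extends, in an approximate form, to every sparse topology. For each fixed bound $\Delta\ge4$ on the average degree, the best worst-case objective error per node at radius $r$ is $1/r$ up to logarithmic factors. On the 4-connected pixel grid it has order exactly $1/r$. These guarantees concern the likelihood and Stein's loss, and do not bound the error of each individual weight. We have not determined the optimal logarithmic factor, or found an explicit formula with the rate of Theorem \ref{thm:main} on general graphs.

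\section{Appendix}

Here we prove Theorem \ref{thm:main}. We first find a rule of radius $C\ell^4/\eps$ with gap at most $C\eps\ell^2n$, and choose $\eps$ at the end. The reduction to a known input distribution follows Yao's principle \cite{Yao}. Evaluating gradients at a running average is a device from online-to-batch conversion \cite{Cut}.

\subsection{Splitting the Gradient into Levels}

Let $h=\lceil\log_2(1/\eps)\rceil$. Give the nodes independent uniform labels in $[0,1]$, and let $S_j$ be the set of nodes with label at most $2^{-j}$. Thus $\Vc=S_0\supseteq\dots\supseteq S_h$. Write $F=F_{2^{-h}}$, and let $P$ be a maximizer of $F$ on $\Bc$. Neither $F$ nor $P$ depends on the labels. By Lemma \ref{lem:short},
\begin{equation}\label{eq:reduce}
 \gap(p)\le F(P)-F(p)+2\eps\ell n\qquad(p\in\Bc).
\end{equation}

Abbreviate $H_{S_j}$ and $\Sigma_{S_j}$ by $H_j$ and $\Sigma_j$. For $1\le j\le h$, define
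\[
 \Gamma_j=\Sigma_j-\Sigma_{j-1}\succeq0,\qquad a_{j,e}(p)=\bigl(g_e^T\Gamma_j(p)g_e\bigr)^{1/2},\qquad \mu_j=\dim H_j-\dim H_{j-1}.
\]
Since $H_0=\{0\}$ and $\mu_j\le|S_{j-1}\setminus S_j|$, (P1) gives
\begin{equation}\label{eq:levels}
 \frac{\partial F}{\partial p_e}=\sum_{j=1}^h\E a_{j,e}^2-1,\qquad
 \sum_ep_ea_{j,e}(p)^2=\mu_j,\qquad \E\mu_j\le n2^{-j},
\end{equation}
and $a_{j,e}^2\le1/\delta$ on $\Bc$.

Let $D(p)=\sum_i\chi(\lambda_i)$, where now the $\lambda_i$ are the eigenvalues of $L(P)$ relative to $L(p)$ on $H_h$. Their sum is $\sum_eP_eR_e^{S_h}(p)$, and the sum of their logarithms is $f_{S_h}(P)-f_{S_h}(p)$. Hence
\begin{equation}\label{eq:bregman}
 \nabla F(p)^T(P-p)=F(P)-F(p)+\E D(p).
\end{equation}
The next three lemmas hold for each fixed choice of labels.

\begin{lemma}\label{lem:slack}
For $p\in\Bc$, we have $\sum_j\sum_eP_e\bigl(a_{j,e}(p)-a_{j,e}(P)\bigr)^2\le D(p)$.
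\end{lemma}
\begin{proof}
Take an ordered basis of $H_h$ in which each $H_j$ is spanned by an initial segment. Gram--Schmidt gives an $L(p)$-orthonormal basis $(\phi_i)$ and an $L(P)$-orthonormal basis $(\psi_i)$. We have $\phi_i=\sum_kY_{ki}\psi_k$, where $Y$ is triangular with positive diagonal and $Y^TY$ has eigenvalues $\lambda_i$.

The number $a_{j,e}(p)$ is the Euclidean norm of $(g_e^T\phi_i)$ over the indices $\dim H_{j-1}<i\le\dim H_j$. The same holds for $P$ with $\psi_i$. By the reverse triangle inequality, the sum in the lemma is at most
\[
 \sum_i(\phi_i-\psi_i)^TL(P)(\phi_i-\psi_i)=\|Y-I\|_F^2=\sum_i\lambda_i-2\sum_iY_{ii}+\dim H_h .
\]
Now use $Y_{ii}\ge1+\log Y_{ii}$ and $2\sum_i\log Y_{ii}=\sum_i\log\lambda_i$.
\end{proof}

\subsection{Variation of a Level along Increasing Weights}

Fix $j$, and write $a_e=a_{j,e}$ and $\varphi=f_{S_j}-f_{S_{j-1}}$.

\begin{lemma}\label{lem:step}
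Let $0<z\le z'$ be weight vectors, and put $N_i=\Sigma_i(z)-\Sigma_i(z')\succeq0$. There is a matrix $Q\succeq0$ such that, for all $e$,
\[
 \bigl(a_e(z)-a_e(z')\bigr)^2\le g_e^TQg_e,\qquad
 \tr\bigl(L(z)Q\bigr)\le4\bigl(\varphi(z')-\varphi(z)\bigr),\qquad Q\preceq6(N_j+N_{j-1}).
\]
\end{lemma}
\begin{proof}
If $\mu_j=0$, take $Q=0$. Otherwise let the columns of $W$ be an $L(z)$-orthonormal basis of $H_j$ whose last vectors span $H_{j-1}$. We represent a matrix $WXW^T$ by $X$, and write $W^Tg_e=(v_1,v_2)$ with $v_1\in\mathbb R^{\mu_j}$. In these coordinates $\Sigma_j(z)=I$ and $\Sigma_{j-1}(z)=\diag(0,I)$. By block inversion,
\[
 \Sigma_j(z')=\begin{pmatrix}A&B^T\\B&K\end{pmatrix}\preceq I,\qquad
 \Sigma_{j-1}(z')=\diag(0,\,K-BA^{-1}B^T),\qquad \varphi(z')-\varphi(z)=-\log\det A .
\]
It follows that $a_e(z)=\|v_1\|$ and $a_e(z')=\|A^{1/2}v_1+A^{-1/2}B^Tv_2\|$. Take
\[
 Q=2\diag(I-A,\ BA^{-1}B^T).
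\]
The first claim follows from the triangle inequality and $(I-A^{1/2})^2\preceq I-A$.

Since the block matrix is between $0$ and $I$, it dominates its square. Comparing upper left blocks gives $A^2+B^TB\preceq A$, so $\tr(BA^{-1}B^T)\le\tr(I-A)$. The trace in the second claim is thus at most $4\tr(I-A)\le-4\log\det A$.

Finally, $N_{j-1}=\diag(0,\,I-K+BA^{-1}B^T)$. Evaluating the positive semidefinite form $N_j$ at $(v_1,0)=(v_1,v_2)-(0,v_2)$, for arbitrary $v_1,v_2$, gives
\[
 \diag(I-A,0)\preceq2N_j+2\diag(0,I-K)\preceq2N_j+2N_{j-1}.
\]
Hence $Q\preceq4N_j+6N_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:variation}
Let $u^0,\dots,u^s\in\Bc$. Suppose there are numbers $1=\kappa_0\le\dots\le\kappa_s\le\exp(8)$ such that $z^i=\kappa_iu^i$ is coordinatewise nondecreasing in $i$. Then
\[
 \sum_eP_e\Bigl[a_e(u^1)^2+\sum_{i=1}^{s-1}\bigl(a_e(u^{i+1})-a_e(u^i)\bigr)^2\Bigr]\le C\bigl(\ell\mu_j+D(u^0)\bigr).
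\]
\end{lemma}
\begin{proof}
Diagonalize $L(P)$ relative to $L(u^0)$ on $H_h$. This gives a form $\Theta\succeq0$ with $L(P)\preceq2L(u^0)+\Theta$ on $H_h$ and
\[
 \tr\bigl(\Theta\Sigma_h(u^0)\bigr)=\sum_i(\lambda_i-2)_+\le2D(u^0).
\]
Consequently, whenever $0\preceq Q\preceq\gamma\Sigma_h(u^0)$,
\begin{equation}\label{eq:transfer}
 \sum_eP_eg_e^TQg_e=\tr\bigl(L(P)Q\bigr)\le2\tr\bigl(L(u^0)Q\bigr)+2\gamma D(u^0).
\end{equation}
Note that $L(u^0)\preceq L(z^i)$. Taking $Q=\Gamma_j(z^i)$ and $\gamma=1$, and using \eqref{eq:levels}, we get
\begin{equation}\label{eq:size}
 \sum_eP_ea_e(z^i)^2\le2\mu_j+2D(u^0).
\end{equation}
Next let $Q$ be the sum of the matrices from Lemma \ref{lem:step} for the pairs $(z^i,z^{i+1})$. Both bounds in that lemma telescope. Thus $Q\preceq12\Sigma_h(u^0)$, and $\tr(L(u^0)Q)\le4(\varphi(z^s)-\varphi(z^1))\le4\mu_j(\ell+8)$ by (P3). So \eqref{eq:transfer} gives
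\begin{equation}\label{eq:qv}
 \sum_eP_e\sum_{i=1}^{s-1}\bigl(a_e(z^{i+1})-a_e(z^i)\bigr)^2\le8\mu_j(\ell+8)+24D(u^0).
\end{equation}
Since $a_e(u^i)=\sqrt{\kappa_i}\,a_e(z^i)$,
\[
 |a_e(u^{i+1})-a_e(u^i)|\le\exp(4)\,|a_e(z^{i+1})-a_e(z^i)|+(\sqrt{\kappa_{i+1}}-\sqrt{\kappa_i})\,a_e(z^i).
\]
Square and sum, using \eqref{eq:size}, \eqref{eq:qv} and $\sum_i(\sqrt{\kappa_{i+1}}-\sqrt{\kappa_i})^2\le\exp(8)$.
\end{proof}

Lemmas \ref{lem:slack} and \ref{lem:variation} will be combined through a scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $\Lambda\ge1$, and let $X_1,\dots,X_s$ be real numbers with $\sum_iX_i\le\Lambda$ and $\sum_iX_i^2\le\Lambda$. For all real $a_1,\dots,a_s$ and $b$,
\[
 \sum_ia_i^2X_i\le\frac12\sum_i(a_i-b)^2+C\Lambda^2\Bigl[b^2+a_1^2+\sum_{i<s}(a_{i+1}-a_i)^2\Bigr].
\]
\end{lemma}
\begin{proof}
Put $y_i=a_i-b$ and $V=\sum_{i<s}(y_{i+1}-y_i)^2$. Expanding $a_i^2=b^2+y_i(2b+y_i)$ and using Cauchy--Schwarz,
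\[
 \sum_ia_i^2X_i\le\Lambda b^2+\sqrt\Lambda\,\|y\|_2\bigl(2|b|+\|y\|_\infty\bigr)\le9\Lambda b^2+\tfrac14\|y\|_2^2+2\Lambda\|y\|_\infty^2 .
\]
Summing the increments of $y_i^2$ gives $\|y\|_\infty^2\le y_1^2+2\|y\|_2\sqrt V$. To finish, use $4\Lambda\|y\|_2\sqrt V\le\frac14\|y\|_2^2+16\Lambda^2V$ and $y_1^2\le2a_1^2+2b^2$.
\end{proof}

\subsection{A Rule for a Known Distribution of Instances}

Fix finitely many instances $I$ of average degree at most $\Delta$, with sizes $n_I$ and positive probabilities $\pi_I$. Give each edge of $I$ the mass $\pi_I/n_I$. For a function $v$ of the edge, and possibly of the labels, write
\[
 \av{v}=\sum_I\frac{\pi_I}{n_I}\sum_{e\in\Ec_I}\E v_e .
\]
Then $\av{P}\le\av{1}\le\Delta/2$. Partition the edges of all the instances by the isomorphism class of their $k$-balls, and call this partition $\Fc_k$. It becomes finer as $k$ grows. Let $M_k$ be the conditional mean of $P$ given $\Fc_k$, that is, its mass-weighted average on each class. For an integer $T$ to be chosen, define
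\begin{equation}\label{eq:average}
 q_0=\one,\qquad q_k=\frac{Tq_{k-1}+M_k}{T+1}.
\end{equation}
On these instances, $q_k$ is a rule of radius $k$ with values in $[\delta,1]$.

Let $U_k$ and $D_k$ be the $\pi$-averages of $(F(P)-F(q_k))/n$ and $\E D(q_k)/n$. Both are nonnegative. Since $M_k-q_k=T(q_k-q_{k-1})$, concavity of $F$ gives
\[
 \av{\nabla F(q_k)(M_k-q_k)}\le T(U_{k-1}-U_k).
\]
Combining this with \eqref{eq:levels}, \eqref{eq:bregman} and $\av{P-M_k}=0$, we obtain
\begin{equation}\label{eq:basic}
 U_k+D_k\le T(U_{k-1}-U_k)+\sum_{j=1}^h\av{a_j(q_k)^2(P-M_k)}.
\end{equation}
We will sum the last term over a window $k_0<k\le k_0+8T$.

\medskip\noindent\emph{Step 1: locality of a level.}
Fix $j$ and put $\rho=\rho_j=\lceil3\ell2^j\rceil$. Apply Lemma \ref{lem:local} to $S_j$ and $S_{j-1}$. It shows that $\E a_j(q_k)^2$ is within $2\delta^2$ of a function $v$ of the $\rho$-ball and the values of $q_k$ on it. This $v$ is $\Fc_{k+\rho}$-measurable. Define
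\[
 Z_k=M_k/M_{k+\rho},\qquad X_k=\max(1-Z_k,-1).
\]
Conditioning on $\Fc_{k+\rho}$ gives $\av{v(PZ_k-M_k)}=0$ and $\av{PZ_k}=\av{M_k}=\av P$. Since $P-M_k=P(1-Z_k)+(PZ_k-M_k)$, it follows that
\begin{equation}\label{eq:step1}
 \av{a_j(q_k)^2(P-M_k)}\le\av{Pa_j(q_k)^2X_k}+4\delta^2\av P .
\end{equation}

\medskip\noindent\emph{Step 2: variation of the predictions.}
Split the window into at most $\rho$ progressions with difference $\rho$, and let $k_1<\dots<k_s$ be one of them. The function $Z_k$ is $\Fc_{k+\rho}$-measurable, and $\av{Pv'Z_k}=\av{v'M_k}=\av{Pv'}$ for every $\Fc_k$-measurable $v'$. Removing the factors one at a time, starting from the last, gives
\[
 \av{P\prod_{i=1}^s\frac{1+Z_{k_i}}2}=\av P .
\]
Call an edge \emph{bad} for this progression if the product exceeds $\delta^{-3}$. By Markov's inequality, $\av{P\,1_{\rm bad}}\le\delta^3\av P$. As $a_j^2X_k\le1/\delta$, the bad edges contribute at most $\delta^2\av P$ to the first term on the right of \eqref{eq:step1}, for each $k$.

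Consider any other edge. The product of the $Z_{k_i}$ telescopes, so $\sum_i\log Z_{k_i}\ge-\ell$. With $\omega(Z)=\log\frac{1+Z}{2\sqrt Z}\ge0$, we therefore have
\[
 \sum_i\omega(Z_{k_i})\le3\ell+\ell/2 .
\]
For $Z>0$ and $X=\max(1-Z,-1)$,
\[
 X^2\le C\omega(Z),\qquad X+\log Z\le C\omega(Z).
\]
Indeed, $\omega$ vanishes only at $Z=1$, is asymptotic to $(Z-1)^2/8$ there, and is asymptotic to $|\log Z|/2$ at $0$ and $\infty$. Also, $|X|\le1$, and $X+\log Z\le0$ for $Z\le2$. Consequently $\sum_iX_{k_i}\le C\ell$ and $\sum_iX_{k_i}^2\le C\ell$.

\medskip\noindent\emph{Step 3: summation.}
On each edge that is not bad, apply Lemma \ref{lem:scalar} with $a_i=a_{j,e}(q_{k_i})$, $b=a_{j,e}(P)$ and $\Lambda=C\ell$. Its right side is nonnegative, so we may multiply by $P_e$ and sum it over all edges.

The term $b^2$ sums to $\mu_j$ by \eqref{eq:levels}. The other terms in the bracket are bounded by Lemma \ref{lem:variation}, with $u^i=q_{k_i}$ and $\kappa_i=(1+1/T)^{k_i-k_0}\le\exp(8)$ for $0\le i\le s$. The required monotonicity follows from \eqref{eq:average}. After averaging over labels and instances and adding the progressions, we get
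\begin{align*}
 \sum_k\av{a_j(q_k)^2(P-M_k)}\le{}&\frac12\sum_k\av{P\bigl(a_j(q_k)-a_j(P)\bigr)^2}\\
 &+C\ell^2\rho_j\bigl(\ell2^{-j}+D_{k_0}\bigr)+40T\delta^2\av P ,
\end{align*}
where $k$ runs over the window.

Now sum over $j$. By Lemma \ref{lem:slack}, the first terms total at most $\frac12\sum_kD_k$. Moreover,
\[
 \sum_j\rho_j2^{-j}\le C\ell^2,\qquad\sum_j\rho_j\le C\ell/\eps,\qquad h\delta^2\av P\le\eps .
\]
Substitution in \eqref{eq:basic} yields
\begin{equation}\label{eq:window}
 \frac12\sum_{k=k_0+1}^{k_0+8T}(U_k+D_k)\le TU_{k_0}+C_1\frac{\ell^3}{\eps}D_{k_0}+C_1\ell^5+C_1\eps T,
\end{equation}
where $C_1\ge1$ is universal and, in particular, independent of $T$.

Choose $T=\lceil C_1\ell^3/\eps\rceil$. By \eqref{eq:window}, some $k$ in the window satisfies
\[
 U_k+D_k\le\tfrac14(U_{k_0}+D_{k_0})+C\eps\ell^2 .
\]
Initially, \eqref{eq:bregman} gives $U_0+D_0=\av{(1-R^{S_h}(\one))(1-P)}\le\Delta/2$. Start at $k_0=0$ and repeat the step $\lceil\ell\rceil$ times, each time taking the selected $k$ as the new $k_0$. Since $4^{-\ell}\Delta\le\eps$, we reach an index
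\[
 k\le r_0:=8T\lceil\ell\rceil\le C_2\ell^4/\eps
\]
with $U_k\le C\eps\ell^2$. By \eqref{eq:reduce}, the rule $q_k$ satisfies
\begin{equation}\label{eq:bayes}
 \sum_I\pi_I\,\frac{\gap_I(q_k)}{n_I}\le C_3\,\eps\ell^2 .
\end{equation}
Here $C_2,C_3\ge1$ are universal, and $r_0$ does not depend on the instances or on $\pi$.

\subsection{One Rule for All Instances}

A finite family of instances has finitely many $r_0$-balls. On this family, the rules of radius $r_0$ with values in $[\delta,1]$ form a compact box, and each $\gap_I$ is continuous and convex on it. Inequality \eqref{eq:bayes} provides a good rule for every $\pi$, after instances of probability zero are discarded. By the minimax theorem, a single rule has $\gap_I\le C_3\eps\ell^2n_I$ for every $I$ in the family.

Now consider the set of all functions from isomorphism classes of $r_0$-balls to $[\delta,1]$. It is compact by Tychonoff's theorem. Each instance of average degree at most $\Delta$ imposes the closed condition $\gap_I\le C_3\eps\ell^2n_I$, and any finite number of these conditions can be met together. Hence one rule meets them all.

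Finally, given $r\ge2$, put $\eps=C_2\log^4(r\Delta)/r\ge1/r$. If $\eps\le1/2$, then $\ell\le\log(r\Delta)$. So $r_0\le r$, and the gap per node is at most $C_2C_3\log^6(r\Delta)/r$.

If $\eps>1/2$, use the constant rule $p=\one/\Delta$. It satisfies $L(p)\succeq L(p^*)/\Delta$ and $\sum_ep_e\le n/2\le n-1$. Its gap per node is therefore at most $\log\Delta\le2C_2\log^6(r\Delta)/r$. This proves Theorem \ref{thm:main}. \qed

\end{document}
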